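# The extension complexity of polytopes related to the minimum of binarized integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h$ be the minimum of $n$ integer variables taking $k$ values each. When the variables are the columns of an assignment matrix, the convex hull of all assignments appended with $h$ has an extended formulation of size $O(nk)$. We ask whether shorter 0/1 codes can do better. For the binary expansion, and for every positional system of fixed base with $k$ a large power of the base, $O_\varepsilon(\log^2k)$ variables already force size $k^{1-\varepsilon}$, and $n\ge k$ variables force size $\Omega(nk)$. For the binary expansion, separation is NP-hard. If the code of $h$ is also among the coordinates, the first bound improves to $nk^{1-\varepsilon}$, and every code of length $m$, positional or not, needs size $\Omega(n\min\{n,k/m^5\})$.

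## 1 Introduction and motivations

Consider $n$ variables $z^1,\dots,z^n$ with values in $[k]=\{0,\dots,k-1\}$, where $k\ge2$. An *encoding of length $m$* is an injective map $\varphi:[k]\to\{0,1\}^m$. It defines the polytopes

$$P_n=\operatorname{Conv}\{(\varphi(z^1),\dots,\varphi(z^n),h)\mid z\in[k]^n,\ h=\min_i z^i\},$$

$$Q_n=\operatorname{Conv}\{(\varphi(z^1),\dots,\varphi(z^n),h)\mid z\in[k]^n,\ h\in[k],\ h\le\min_i z^i\}.$$

If $h$ is encoded like the other variables, we append $\varphi(h)$ to each point and obtain $\hat P_n$ and $\hat Q_n$. The *extension complexity* $\operatorname{xc}(T)$ of a polytope $T$ is the least number of inequalities in a linear system whose solution set projects onto $T$.

When $\varphi(l)$ is the $l$-th unit vector, the codes form an assignment matrix and $h$ is the index of its lowest nonzero row. For this case Ben-Ameur, Glorieux and Neto [2] described $P_n$ and $Q_n$ completely and separated over them in polynomial time. They later gave compact extended formulations [3].

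Their applications include minimum-span frequency assignment and makespan scheduling. There $k$ is a number taken from the data, such as the sum of all processing times, so the formulations are only pseudo-polynomial. The usual remedy is a shorter code. Logarithmic codes give ideal formulations of many disjunctions [14], and the effect of the code on relaxations is studied in [1, 5, 16].

There are reasons to expect this remedy to work here. The binary expansions of one bounded variable have a convex hull with $O(\log k)$ facets [9, 12]. Even the chain $z^1\ge\dots\ge z^n$, which couples all the variables, has in binary an extended formulation of size polynomial in $n$ and $\log k$ [10].

We show that the minimum behaves differently. Call $\varphi$ *positional of base $B$* if $k=B^N$ and $\varphi(z)$ concatenates 0/1 codes of the $N$ digits of $z$, each digit being an affine function of its code. Binary expansions and decimal digits written as unit vectors are examples. For every encoding, all four polytopes have extension complexity at most $4nk$ (Lemma 1). Our lower bounds are the following. In the first two lines, $\varepsilon>0$ is arbitrary, $C$ depends on $\varepsilon$ and $B$, and $k$ is large.

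| Encoding | Polytope | Number of variables | Lower bound | Theorem |
|---|---|---|---|---|
| positional, fixed base | $P_n$, $Q_n$ | $n\ge C\log^2k$ | $k^{1-\varepsilon}$ | 5 |
| positional, fixed base | $\hat P_n$ | $n\ge C\log^2k$ | $nk^{1-\varepsilon}$ | 5 |
| positional, fixed base | $P_n$, $Q_n$ | $n\ge k$ | $\Omega(nk)$ | 6 |
| arbitrary, length $m$ | $\hat P_n$ | any | $\Omega(n\min\{n,k/m^5\})$ | 10 |

Thus the binary version of $P_n$ can have dimension $O(\log^3k)$ and still need almost as many inequalities as the assignment version. When $n\ge k$, no code of length $k^{o(1)}$ saves more than a factor $k^{o(1)}$ for $\hat P_n$.

Exponential lower bounds on extension complexity start with the correlation polytope [6], and are known for knapsack polytopes with specially chosen weights [13]. We use the quadratic inequalities of [6], and our counting lemma is modelled on the induction of Kaibel and Weltge [11]. Parameterized bounds of a related kind, with an unspecified constant in the exponent, appear in [7]. We know of no earlier nontrivial lower bound for the polytopes above.

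Section 2 treats positional encodings and Section 3 arbitrary ones. Section 4 deals with separation, Section 5 with variants, and Section 6 concludes.

## 2 The size of a description for positional encodings

We write $(z,h)$ for a point in the sets defining our polytopes and call it a *generating point*. A function is *affine on a face* if it agrees with an affine function of the coordinates at the generating points of that face. Let $\delta(z,z')$ be the Hamming distance between $\varphi(z)$ and $\varphi(z')$. For fixed $z'$, it is affine in $\varphi(z)$.

Extension complexity does not increase when we pass to a face or an affine image. We also use the rectangle bound of Yannakakis [15] (see also [6]). Evaluate some affine functions that are nonnegative on a polytope $T$ of positive dimension at some points of $T$. Then the positive entries of the resulting matrix can be covered by $\operatorname{xc}(T)$ rectangles containing no zero entry.

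We start with the upper bound, in the spirit of [3].

**Lemma 1.** *For every encoding, $P_n$, $Q_n$, $\hat P_n$ and $\hat Q_n$ have extension complexity at most $4nk$.*

*Proof.* Consider probability vectors $y^1,\dots,y^n,\lambda$ on $[k]$ such that, for all $i$ and $l$,

$$\sum_{l'\ge l}\lambda_{l'}\le\sum_{l'\ge l}y^i_{l'},\qquad\lambda_l\le\sum_i y^i_l .$$

The laws of random variables $z^1,\dots,z^n$ and of their minimum satisfy this system. Conversely, take a solution and choose $0\le\pi^i\le y^i$ with $\sum_i\pi^i=\lambda$. The measure $y^i-\pi^i$ has the same mass as $\lambda-\pi^i$ and dominates it stochastically. So some transition kernel that only moves upwards maps $\lambda-\pi^i$ to $y^i-\pi^i$.

Draw $(l,i)$ with probability $\pi^i_l$, put $z^i=l$, and draw every other variable from $l$ by its kernel. Then each $z^i$ has law $y^i$ and the minimum has law $\lambda$. Hence $P_n$ and $\hat P_n$ are linear images of the system, which has at most $4nk$ inequalities. For $Q_n$ and $\hat Q_n$, drop the second family, draw $h$ from $\lambda$, and use the kernels for $\pi^i=0$. □

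For a word $x\in[q]^t$ and a tuple $U=(U_1,\dots,U_t)$ of subsets of $[q]$, let $d(x,U)$ be the number of indices $j$ with $x_j\notin U_j$.

**Lemma 2.**

1. *Suppose that a nonnegative matrix with rows $x$ and columns $U$ is positive where $d(x,U)=0$ and zero where $d(x,U)=1$. Covering its positive entries takes at least $(q/2)^t$ rectangles.*
2. *Suppose that a nonnegative matrix has rows $(x,i)$ with $1\le i\le p$, and columns $(x',U,J)$ with $d(x',U)=0$ and $J\subseteq\{1,\dots,p\}$. Suppose that it is positive where $x=x'$ and $i\in J$, zero where $x=x'$ and $i\notin J$, and zero where $d(x,U)=1$ and $i\in J$. Covering its positive entries takes at least $\frac p2(q/2)^t$ rectangles.*

*Proof.* Let $\mathcal U$ be a family of subsets of a finite set $E$, all containing $V$. The map $(v,Y)\mapsto(Y\setminus V)\cup\{v\}$ is injective on $V\times\mathcal U$. Therefore

$$|V|\,|\mathcal U|\le\#\{W\subseteq E\mid W\text{ meets }V\text{ and lies in a member of }\mathcal U\}.\tag{1}$$

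We claim that a rectangle $\mathcal A\times\mathcal B$ of pairs $(x,U)$ with no pair at $d=1$ has at most $2^{qt}$ pairs at $d=0$. This is clear for $t=0$. For $t\ge1$ and $W\subseteq[q]$, define on the first $t-1$ positions

$$\mathcal A_W=\{x\mid(x,v)\in\mathcal A\text{ for some }v\in W\},\qquad\mathcal B_W=\{U\mid(U,Y)\in\mathcal B\text{ for some }Y\supseteq W\}.$$

The rectangle $\mathcal A_W\times\mathcal B_W$ has no pair at $d=1$, since such a pair would extend to one in $\mathcal A\times\mathcal B$.

Fix a pair $(x,U)$ of length $t-1$ with $d=0$. Put $V=\{v\mid(x,v)\in\mathcal A\}$ and $\mathcal U=\{Y\mid(U,Y)\in\mathcal B\}$. Every member of $\mathcal U$ contains $V$, because $d=1$ is excluded. So the pair has $|V||\mathcal U|$ extensions in $\mathcal A\times\mathcal B$. By (1), it lies in at least that many rectangles $\mathcal A_W\times\mathcal B_W$. Summing and using induction gives the bound $2^q2^{q(t-1)}$, as claimed. There are $(q2^{q-1})^t$ pairs at $d=0$ in total, which proves part 1.

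For part 2, call an entry *hard* if $x=x'$ and $i\in J$. There are $p2^{p-1}(q2^{q-1})^t$ hard entries. Let $\mathcal A\times\mathcal B$ contain no zero. For $W\subseteq\{1,\dots,p\}$, put

$$\mathcal A_W=\{x\mid(x,i)\in\mathcal A\text{ for some }i\in W\},\qquad\mathcal B_W=\{U\mid(x',U,J)\in\mathcal B\text{ for some }x'\text{ and }J\supseteq W\}.$$

Again $\mathcal A_W\times\mathcal B_W$ has no pair at $d=1$. For a pair $(x,U)$ at $d=0$, every $J$ with $(x,U,J)\in\mathcal B$ contains $V=\{i\mid(x,i)\in\mathcal A\}$. By (1) and the claim, the rectangle has at most $2^p2^{qt}$ hard entries. □

We now isolate the faces that produce these matrices. A face $F$ of $\hat Q_r$ is a *$(q,t)$-face* if there is a set $L\subseteq[k]$, whose elements are identified with the words $(h_1,\dots,h_t)\in[q]^t$, such that:

- **(F1)** At the generating points of $F$, the variable $h$ takes exactly the values in $L$, and $h<z^i$ for all $i$.
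- **(F2)** Every function of at most two letters of $h$ is affine on $F$.
- **(F3)** There are a value $z^*>\max L$ and an affine function $\chi$ of the code with $\chi=1$ on $L$ and $\chi(z^*)=0$.

**Lemma 3.** *For any encoding, if $\hat Q_r$ has a $(q,t)$-face, then $\operatorname{xc}(\hat Q_r)\ge(q/2)^t$ and $\operatorname{xc}(\hat P_{r+p})\ge\frac p2(q/2)^t$ for all $p\ge1$.*

*Proof.* By (F2), the function $(d(h,U)-1)^2$ is affine on $F$. Lemma 2(1) gives the first bound.

Deleting the last $p$ variables maps $\hat P_{r+p}$ into $\hat Q_r$, so the preimage of $F$ is a face. By (F1), one of the last $p$ variables equals $h$ at each of its generating points. Hence

$$\sum_{i=1}^p\delta(z^{r+i},z^*)\ge\delta(h,z^*)$$

is valid on this face. Equality holds exactly when one of these variables equals $h$ and the others equal $z^*$. Let $G$ be the resulting face. Say that a generating point of $G$ has *type* $(x,i)$ if $h=x$ and $z^{r+i}=h$. Every type occurs.

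For $x'\in L$, the affine function

$$\sigma_{i,x'}=\delta(z^{r+i},x')-1-\bigl(\delta(z^*,x')-1\bigr)\bigl(1-\chi(z^{r+i})\bigr)$$

equals $\delta(h,x')-1$ if $z^{r+i}=h$, and $0$ if $z^{r+i}=z^*$. For $d(x',U)=0$, consider $(d(h,U)-1)^2+\sum_{i\notin J}\sigma_{i,x'}$. This function is affine on $G$, and its value at type $(x,i)$ is

$$(d(x,U)-1)^2+\mathbb 1[i\notin J]\,\bigl(\delta(x,x')-1\bigr).$$

If $x=x'$, this is $\mathbb 1[i\in J]$. If $x\ne x'$, both terms are nonnegative, and both vanish when $d(x,U)=1$ and $i\in J$. Lemma 2(2) applies. □

The next construction uses variables that follow $h$ digit by digit until a test fails. The cost of each one is a nonlinear function of $h$, but the total cost is linear.

**Lemma 4.** *Let $\varphi$ be positional of base $B$ with $N$ digits. Let $\beta,t\ge1$ satisfy $t(\beta+1)+1\le N$, and put $q=B^\beta$. Then $\hat Q_r$ has a $(q,t)$-face, with $r=\binom t2q^2$ if $t\ge2$ and $r=q$ if $t=1$.*

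*Proof.* Call the least significant digit the *marker*. Above it, form blocks $1,\dots,t$ of $\beta+1$ digits each, in increasing order of significance. The top digit of a block is its *guard*. A block has value $q\cdot\mathrm{guard}+\mathrm{low}$, with $\mathrm{low}\in[q]$. Write $z_j$ for the value of block $j$ of $z$.

Fixing a digit fixes 0/1 coordinates and so defines a face. Set all digits above block $t$ to $0$ in every variable. Set the marker and the guards of $h$ to $0$, and the marker of every $z^i$ to $1$. Let $L$ be the set of remaining values of $h$, identified with the words $(h_1,\dots,h_t)\in[q]^t$.

On this face, $z^i\ge h$ means that $(z^i_t,\dots,z^i_1)$ is lexicographically at least $(h_t,\dots,h_1)$, and it implies $z^i>h$. Condition (F3) holds with $\chi=1-\mathrm{marker}$ and $z^*=\max L+1$.

Suppose that $t\ge2$. Use one variable for each $(a,b,u,v)$ with $1\le a<b\le t$ and $u,v\in[q]$. Give its blocks the following costs.

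- Blocks $a$ and $b$ are *tests*, with targets $u$ and $v$ respectively. A test with target $s$ costs its guard plus twice the Hamming distance between the codes of its low part and of $s$.
- Every other block $j>a$ costs its value.
- Blocks below $a$ cost nothing.

These costs are nonnegative integers and are affine in the code. Let $M$ be an integer exceeding all of them. The cost of the variable is the sum over $j$ of $M^j$ times the cost of block $j$.

Fix $h$ and minimize this cost subject to $z\ge h$. By the choice of $M$, block costs are minimized in order from the top. Call $z$ *tied* at block $j$ if it agrees with $h$ on all higher blocks. At each block $j\ge a$ the best choice is unique:

- If $z$ is not tied, it takes the only value of cost $0$.
- If $z$ is tied and the block is not a test, it takes $h_j$ and stays tied.
- If $z$ is tied at a test with target $s$, it takes $s$ at cost $0$ when $h_j\le s$, and $q+s$ at cost $1$ when $h_j>s$. It stays tied exactly when $h_j=s$.

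The minimum cost is therefore

$$\sum_{j>b}M^jh_j+M^b\,\mathbb 1[h_b>v]+\mathbb 1[h_b=v]\Bigl(\sum_{a<j<b}M^jh_j+M^a\,\mathbb 1[h_a>u]\Bigr).$$

Its sum over all $u,v\in[q]$ is

$$q^2\sum_{j>b}M^jh_j+qM^bh_b+q\sum_{a<j<b}M^jh_j+M^ah_a,$$

which is affine in $\varphi(h)$. Sum also over $a<b$. The total cost of the variables is at least this sum, and the inequality is valid on the current face. It defines a face $F$ on which every variable has minimum cost. Every $h\in L$ occurs on $F$, so (F1) holds.

On $F$, the guards of blocks $b$ and $a$ of the variable $(a,b,u,v)$ equal

$$\mathbb 1[h_b>v]\qquad\text{and}\qquad\mathbb 1[h_b=v]\,\mathbb 1[h_a>u].$$

Together with the constant $1$, these functions span all functions of $(h_a,h_b)$. This is (F2).

If $t=1$, use one variable for each $v\in[q]$, with a single test of target $v$. Its minimum cost and its guard both equal $\mathbb 1[h_1>v]$. These sum to $h_1$, and the same argument applies. □

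**Theorem 5.** *Let $\varphi$ be positional of base $B$, with $k=B^N$. Let $\beta\ge1$, $q=B^\beta$ and $t=\lfloor(N-1)/(\beta+1)\rfloor$. If $t\ge2$ and $n\ge t^2q^2$, then*

$$\operatorname{xc}(P_n),\ \operatorname{xc}(Q_n)\ge(q/2)^t,\qquad\operatorname{xc}(\hat P_n)\ge\tfrac n4(q/2)^t .$$

*In particular, for fixed $B$ and $\varepsilon>0$ there is a constant $C$ such that, for all large $k=B^N$ and all $n\ge C\log^2k$, these lower bounds can be replaced by $k^{1-\varepsilon}$ and $nk^{1-\varepsilon}$ respectively.*

*Proof.* Let $r=\binom t2q^2$, so that $r<n/2$. Lemmas 3 and 4 give the bound for $\hat P_n$.

The function $z^{r+1}-h$ is affine and nonnegative on $P_n$ and on $Q_n$. In either polytope, the face where it vanishes and where $z^i=k-1$ for all $i>r+1$ is a copy of $\hat Q_r$. This gives the other two bounds.

Finally, $t\ge N/(\beta+1)-1$, and so

$$(q/2)^t\ge B^{(\beta-1)t}\ge B^{1-\beta}\,k^{1-2/(\beta+1)}.$$

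Choose $\beta$ with $2/(\beta+1)<\varepsilon$, and note that $t^2q^2\le B^{2\beta}N^2$. □

With many variables, the bound for $P_n$ and $Q_n$ becomes tight up to a constant.

**Theorem 6.** *If $\varphi$ is positional of base $B$ with $N\ge3$ digits and $n\ge k$, then $P_n$ and $Q_n$ have extension complexity between $nk/(2B^2)$ and $4nk$.*

*Proof.* Apply Lemma 4 with $t=1$ and $\beta=N-2$, so that $q=k/B^2$. In $P_n$ or $Q_n$, take the face where $z^{q+1}=h$ and the first $q$ variables, together with $h$, lie on the $(q,1)$-face. There remain $p=n-q-1\ge n/2$ variables.

For a remaining variable $z^i$ and $a\in[q]$, put $\tau=a+\frac12$ and

$$s_{i,a}=\tau\cdot\mathrm{guard}(z^i)+\mathrm{low}(z^i)-\min(h_1,\tau).$$

This function is affine on the face by (F2). It is nonnegative, because $\mathrm{low}(z^i)\ge h_1$ whenever the guard is $0$.

For $l\in[q]$ and a set $S$ of remaining variables, take a generating point $(l,S)$ with $h_1=l$, with $z^i_1=l$ for $i\in S$, and with $z^i_1=q$ for the other remaining variables. There $s_{i,a}$ vanishes exactly when $l\le a$ and $i\in S$, or $l>a$ and $i\notin S$. Call the entry *hard* if $l=a$ and $i\notin S$. There are $pq2^{p-1}$ hard entries, all positive.

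Consider a rectangle without zeros whose functions involve $e$ distinct indices $i$. Each index has hard entries for at most one $a$. Indeed, if $a<a'$, then $s_{i,a}$ vanishes at every point $(a',S)$ with $i\notin S$. Moreover, once $l$ is fixed, the rectangle determines $S$ on these $e$ indices. So it has at most $e2^{p-e}\le2^{p-1}$ hard entries, and at least $pq$ rectangles are needed. The upper bound is Lemma 1. □

## 3 The size of a description for arbitrary encodings

Let $\varphi$ now be any encoding of length $m$. There are no digits to work with, so we build a large $(q,1)$-face greedily.

For an injective function $c$ on $[k]$, call $z$ a *record* of $c$ if $c(z)<c(z')$ for all $z'>z$. The next lemma is a special case of the bound of Beier, Röglin and Vöcking on the number of Pareto optima [4]. We include their argument.

**Lemma 7.** *For each $a\in[k]$ there are weights $\gamma_j\in[1,2]$ such that*

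$$c_a(z)=\sum_j\gamma_j\,|\varphi_j(z)-\varphi_j(a)|$$

*is injective and has at most $2m^2+1$ records.*

*Proof.* Draw the weights independently and uniformly. Then $c_a$ is almost surely injective. Let $D(z)$ be the set of coordinates where $\varphi(z)$ and $\varphi(a)$ differ. Fix $s\ge0$ and $\eta>0$, and let $u$ be the largest value of cost at most $s$.

Suppose that some record has cost in $(s,s+\eta]$. That record exceeds $u$, so the cheapest value $v>u$ also has cost in $(s,s+\eta]$. Since $c_a(v)>c_a(u)$, there is a coordinate $j\in D(v)\setminus D(u)$. Then $u$ is the largest value of cost at most $s$ among those with $j\notin D$, and $v$ is the cheapest larger value among those with $j\in D$.

For fixed $j$, the two values described in this way do not depend on $\gamma_j$. The cost of the second one therefore falls in $(s,s+\eta]$ with probability at most $\eta$. So this interval contains the cost of a record with probability at most $m\eta$. Partition $(0,2m]$ into such intervals and let $\eta\to0$. The expected number of records other than $a$ is at most $2m^2$. □

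Fix these functions and put $g_a(h)=\min_{z\ge h}c_a(z)$. This function is nondecreasing, vanishes for $h\le a$, and lies in $[1,2m]$ for $h>a$. All records of $c_a$ are at least $a$, and $k-1$ is one of them. If $h$ is not a record, then the minimum is attained above $h$ and $g_a(h+1)=g_a(h)$.

**Lemma 8.** *There is $w\in[-16m,16m]^m$ such that $f(h)=h-1+w\cdot(\varphi(h)-\varphi(0))$ has the following properties.*

1. *$f(h+1)\ne f(h)$ for all $h$.*
2. *If $f$ is increasing on each of $R$ intervals, no two of which share a step $(h,h+1)$, then its total rise over them is at most $k/(8m)+32m^2R$.*

*Proof.* Draw $w$ uniformly. The first property holds almost surely. Let $\Delta_h=w\cdot(\varphi(h+1)-\varphi(h))$, and call the step *flat* if $|\Delta_h|\le1$. This has probability at most $1/(16m)$, so we can choose $w$ with at most $k/(16m)$ flat steps.

Take an interval on which $f$ increases, with $s$ flat steps and $s'$ other steps. The latter have $\Delta_h>1$. The sum of the $\Delta_h$ telescopes and is at most $16m^2$, so $s'\le s+16m^2$. The rise is at most $s+s'+16m^2\le2s+32m^2$. Summing over the intervals gives the second property. □

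We shall also use the following observation.

> **(∗)** If two values both exceed every element of a set $A$, then some $L\subseteq A$ with $|L|\ge|A|/2$ satisfies (F3).

Indeed, take a coordinate in which the two codes differ. Let $L$ consist of the elements of $A$ having the majority bit there, and let $z^*$ be the one of the two values with the opposite bit.

**Lemma 9.** *There is an integer $K\ge k/(400m^5)-1$ such that, for every $2\le q\le K$, the polytope $\hat Q_{q+1}$ has a $(q',1)$-face with $q'\ge(q-1)/2$.*

*Proof.* We construct values $0=a_1<l_1<a_2<l_2<\cdots$, with $a_{\nu+1}=l_\nu+1$, and numbers $\theta_\nu>0$. With $G_\nu=\sum_{\mu\le\nu}\theta_\mu g_{a_\mu}$, we maintain the invariant

$$G_\nu\ge f\text{ on }[0,a_{\nu+1}],\text{ with equality exactly at }l_1,\dots,l_\nu.\tag{2}$$

It holds for $\nu=0$, since $f(0)=-1$.

*Stage $\nu$.* Write $a=a_\nu$, $g=g_a$ and $G=G_{\nu-1}$. Put $\rho(a)=0$ and

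$$\rho(h)=\max\Bigl\{0,\frac{f(h)-G(h)}{g(h)}\Bigr\}\qquad(h>a).$$

Call $h>a$ a *high* if $\rho(h)>\rho(h')$ for all $a\le h'<h$. A *peak* is the right end of a maximal interval of consecutive highs. If every peak is a record of one of $c_{a_1},\dots,c_{a_\nu}$, stop. Otherwise let $l_\nu$ be the first peak that is a record of none of them, and put $\theta_\nu=\rho(l_\nu)$.

In the latter case $l_\nu<k-1$, and both $G$ and $g$ take the same value at $l_\nu$ and $l_\nu+1$. Lemma 8(1) gives $\rho(l_\nu+1)\ne\rho(l_\nu)$. Since $l_\nu$ is a peak, it is then the unique maximizer of $\rho$ on $[a,l_\nu+1]$. This proves (2).

*Number of stages.* Suppose that the process stops at stage $K+1$. Let $\theta_{K+1}\ge0$ be the maximum of $\rho$ in that stage. Then $G_{K+1}(k-1)\ge f(k-1)$, and hence

$$2m\sum_{\nu\le K+1}\theta_\nu\ge k-2-16m^2.\tag{3}$$

Let $h$ be a high in some stage. We have $f(h-1)-G(h-1)\le\rho(h-1)g(h)$, by monotonicity of $g$ if $h-1>a$ and by (2) if $h-1=a$. Since $G$ is nondecreasing and $g(h)\ge1$,

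$$0<\rho(h)-\rho(h-1)\le f(h)-f(h-1).$$

So $f$ increases on $[x,y]$ whenever $[x+1,y]$ is a maximal interval of highs. Also, $\theta_\nu$ is at most the total rise of $f$ over those intervals of stage $\nu$ that end at or before $l_\nu$. In the last stage we take all the intervals.

No two of these intervals share a step, even across stages. Each ends at some $l_\nu$ or at a record of one of $c_{a_1},\dots,c_{a_{K+1}}$. By Lemma 7 there are at most $(K+1)(2m^2+2)\le4m^2(K+1)$ of them. Lemma 8(2) and (3) give

$$k-2-16m^2\le\frac k4+256m^5(K+1).$$

Hence $K+1\ge k/(400m^5)$.

*The face.* In $\hat Q_{q+1}$, fix $z^{q+1}=l_q+1$, which forces $h\le a_{q+1}$. By (2),

$$\sum_{\nu\le q}\theta_\nu c_{a_\nu}(z^\nu)\ge G_q(h)\ge f(h).$$

The two outer expressions are affine, so their equality defines a face $F$. Its generating points are those where $h\in\{l_1,\dots,l_q\}$ and each $z^\nu$ minimizes $c_{a_\nu}$ over $z\ge h$.

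The value $l_\mu$ is not a record of $c_{a_\nu}$. For $\nu\le\mu$ this holds by construction, and for $\nu>\mu$ it holds because $l_\mu<a_\nu$. So $h<z^i$ for every $i$ on $F$.

Each $g_{a_\nu}(h)=c_{a_\nu}(z^\nu)$ is affine on $F$. The matrix $(g_{a_\nu}(l_\mu))$ is triangular with positive diagonal, so every function of $h$ is affine on $F$.

Apply (∗) to $\{l_1,\dots,l_{q-1}\}$ and the two values $l_q$ and $l_q+1$, obtaining a set $L$. The affine function $\mathbb 1[h\notin L]$ vanishes on a face of $F$ that satisfies (F1)–(F3). □

**Theorem 10.** *There is an absolute constant $c>0$ such that, for every encoding of length $m$ and every $n$,*

$$\operatorname{xc}(\hat P_n)\ge c\,n\min\{n,\ k/m^5\}.$$

*Proof.* Let $q=\min\{K,\lfloor n/2\rfloor-1\}$. If $q\ge2$, Lemmas 9 and 3 with $p=n-q-1\ge n/2$ give $\operatorname{xc}(\hat P_n)\ge n(q-1)/16$, which suffices. If $q\le1$, then $\min\{n,k/m^5\}$ is bounded by a constant, and $\operatorname{xc}(\hat P_n)\ge\dim\hat P_n\ge n$. □

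## 4 Separation problem

For assignment matrices, separation takes time polynomial in the dimension [2]. This property is lost in binary, unless P = NP.

**Theorem 11.** *For the binary expansion with $k=2^N$, where $n$ and $N$ are given in unary, linear optimization over $P_n$ and over $Q_n$ is NP-hard. So is separation, under Turing reductions.*

*Proof.* Take a graph with vertex set $\{1,\dots,t\}$, where $t\ge2$. Apply Lemma 4 with $B=q=2$ and $N=2t+1$. As in Theorem 5, the resulting face is a face of $P_n$ and of $Q_n$ for $n=2t(t-1)+1$.

On this face, $(h_1,\dots,h_t)$ ranges over $\{0,1\}^t$. By (F2), the number of edges $ab$ with $h_a\ne h_b$ is given there by an explicit affine function.

The face is obtained by successively setting to zero integer affine functions of polynomial encoding length, each nonnegative on the face defined by the previous ones. Subtracting them with sufficiently large weights, again of polynomial encoding length, gives a linear objective whose maximum is the size of a maximum cut. The claim on separation follows from the equivalence of separation and optimization for rational polytopes [8]. □

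## 5 Variants

One may hope to discretize only $h$ and keep short codes for the other variables, at a total cost of about $k+n\log k$. Let $\bar P_n$ be obtained from $P_n$ by replacing $h$ with the $h$-th unit vector of $\mathbb R^k$.

**Theorem 12.** *For every encoding, every $n\ge1$ and every $k\ge3$,*

$$n(k-2)/8\le\operatorname{xc}(\bar P_n)\le4nk .$$

*Proof.* Every function of $h$ is now affine. Apply (∗) to $[k-2]$ and the values $k-2$ and $k-1$, obtaining $L$ with $|L|\ge(k-2)/2$. The proof of the second bound of Lemma 3 applies to the face $h\in L$, with $r=0$, $t=1$, $q=|L|$ and $p=n$. The system in Lemma 1 gives the upper bound. □

All our results also hold for the maximum, that is, for the highest nonzero row. It suffices to replace each value $z$ by $k-1-z$, which preserves positional encodings.

Theorem 5 cannot hold with far fewer variables. For a positional encoding, read the digits from the top and remember the set of variables still tied with $h$. This represents each of our four polytopes as a projection of the path polytope of an acyclic digraph with at most $N2^nB^{n+1}$ arcs. For a fixed base, a lower bound $k^{\Omega(1)}$ therefore requires $n=\Omega(\log k)$.

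## 6 Conclusion

In the ranges covered above, the factor $k$ in the formulations of [2, 3] cannot be removed by changing the code. For binary expansions, almost all of it is already needed with polylogarithmically many variables. These bounds concern exact linear descriptions of the convex hull, and do not exclude small formulations with weaker relaxations.

Three questions remain open.

1. For positional encodings, our bounds on $P_n$ and $Q_n$ have the right exponent when $n\ge k$ and when $\log^2k\ll n\le k^{o(1)}$, but they leave a gap in between. For $\hat P_n$ there is no such gap.
2. Theorem 10 uses the code of $h$ and the equation $h=\min_iz^i$. We have no comparable bound for $P_n$ or $Q_n$ under arbitrary encodings.
3. Theorem 10 reaches $nk^{1-o(1)}$ for short codes only when $n\ge k^{1-o(1)}$. We do not know whether polylogarithmically many variables suffice for every encoding.
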